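# Fold-free extension of three-dimensional deformations by linear elasticity with variable stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shape optimization and mesh motion, a boundary displacement is often extended to the domain by one solve of isotropic linear elasticity, and the stiffness is tuned until the transformation no longer folds. We determine when such a tuning exists. Let $\Phi$ be a smooth orientation-preserving embedding of a smooth bounded domain in $\mathbb R^3$, and fix the Poisson ratio. We prove that some smooth positive stiffness extends the boundary values of $\Phi$ to a diffeomorphism if and only if an explicit condition on these boundary values holds. No smallness is assumed. For Poisson ratio zero, the condition always holds if no boundary component is a torus. For every Poisson ratio, it holds after reparametrizing one boundary component, so the image of every such $\Phi$ is attained. The stiffness depends on $\Phi$, and we obtain no bound on its contrast.

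## 1. Introduction

Transformations of a fixed reference domain $\Omega$ are a basic tool in shape optimization and fluid-structure interaction. In the method of mappings, a shape functional $j$ is minimized in the form
$$\min_{\tau\in\mathcal T_{\rm ad}} j(\tau(\Omega)),\qquad \tau=\mathrm{id}+w,$$
where an extension equation determines the displacement $w$ from boundary data. A common choice is the Lamé system
$$\operatorname{div}\big(\mu\,(e(w)+\gamma\operatorname{tr}e(w)\,I)\big)=0\ \text{ in }\Omega,\qquad e(w)=\tfrac12(Dw+Dw^\top).\tag{1.1}$$
The constant $\gamma>-1/3$ fixes the Poisson ratio $\gamma/(1+2\gamma)$, and $\mu(x)>0$ is an artificial stiffness. The result is usable only if $\det D\tau>0$.

Haubner, Siebenborn and Ulbrich [15] take $\gamma=0$ and constant $\mu$, and add a lower bound on $\det D\tau$ as a constraint. One of their motivations is the effort needed to tune the extension equation. The constraint can exclude the shapes of interest when deformations are large, which has led to nonlinear extensions [20]. The other route is to adjust the coefficient, according to element size [24], by an auxiliary equation [21], by repeatedly stiffening inverted elements [23], or by learning it [14]. These rules are heuristic, and a single linear solve on the reference domain is usually expected to work only for small deformations [22].

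Both routes raise the same question: *for which deformations does a suitable stiffness exist at all?* Injectivity theorems for scalar equations in the plane [3] do not answer it. They fail for the Lamé system [4], and in space they fail even for the Laplacian [16]. Moreover, (1.1) is a system of three equations, whereas $\mu$ is one function.

In this work we answer the question for smooth data in three dimensions. Theorem 2.1 shows that the only obstruction is a sign condition on the boundary, which comes from the balance of forces and the positivity of the elastic energy. When this obstruction is absent, the elastic extension can be made a diffeomorphism. It can also be made uniformly close to any prescribed diffeomorphism with the same boundary values, unless the boundary displacement is an infinitesimal rigid motion. For $\gamma=0$, the obstruction can occur only if a boundary component is a torus. For every $\gamma$, it can be removed by moving boundary points tangentially.

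The closest earlier results come from homogenization. Milton and Cherkaev [18] realize arbitrary elasticity tensors by composites. Camar-Eddine and Seppecher [10] determine the closure of the three-dimensional isotropic elasticity functionals, and Milton and Camar-Eddine [17] characterize attainable pairs of average stress and strain. These results concern energies and averaged fields, and do not control the sign of the Jacobian inside the microstructure. In conductivity, the determinant of the corrector stays positive in laminates [9] but can change sign in general composites [7]. In elasticity, one stiff layer can already reverse the orientation. Exact realizability of a given field by a scalar coefficient is studied in [6, 8]. We allow the interior field to change, and keep its Jacobian positive at every point.

The proof adds finitely many oscillations at separated scales, in the spirit of convex integration [13]. It first realizes the deformation by an anisotropic material, which is then reduced to an isotropic one reinforced by fibres. The fibres are separated as in the Mikado flows of Daneri and Székelyhidi [12]. The main step coats each fibre with nested isotropic layers. These layers act on the deformation gradient as a control system, and a Lie bracket computation shows that they can lead it to a harmless state without crossing $\det D\tau=0$.

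Section 2 states the result and analyzes the boundary condition. Section 3 collects tools for fine mixtures, and Section 4 constructs the stiffness. Section 5 treats an obstacle in a flow tunnel.

## 2. Extension Problem with Variable Stiffness

Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with smooth boundary $\Gamma$ and outer unit normal $\nu$. Smooth means $C^\infty$. We fix $\gamma>-1/3$ and a determinant bound $\eta\in[0,1)$.

Let $\mathbb S$ be the space of symmetric $3\times3$ matrices with the Frobenius norm. For $\xi\in\mathbb S$, vectors $a,t$, a unit vector $n$ and $F\in\mathbb R^{3\times3}$, put
$$\xi[t]=t\cdot\xi t,\qquad a\odot n=\tfrac12(a\otimes n+n\otimes a),\qquad \Pi_n=I-n\otimes n,$$
$$\mathbb S_n=\{\xi\in\mathbb S:\xi n=0\},\qquad E(F)=\tfrac12(F+F^\top)-I,\qquad \mathbb C_0\xi=\xi+\gamma(\operatorname{tr}\xi)I .$$
A *tensor* is a self-adjoint linear map of $\mathbb S$. Given $n$, a tensor $\mathbb A$ defines the symmetric matrix $Q_{\mathbb A}$ by $Q_{\mathbb A}a=(\mathbb A(a\odot n))n$. It is positive definite if $\mathbb A$ is. For $\mathbb A=\mathbb C_0$ we write $Q_n$, so that $Q_na=\frac12a+(\frac12+\gamma)(a\cdot n)n$. We will use
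$$\det(F+a\otimes n)=\det F+a\cdot\operatorname{cof}(F)n,\qquad \det F\ge(1-|E(F)|)^3\ \text{ if }|E(F)|<1.\tag{2.1}$$
The inequality holds because adding a skew matrix to a positive definite matrix does not decrease its determinant.

Let $\mathcal R$ be the six-dimensional space of infinitesimal rigid motions $x\mapsto a+Wx$, $W^\top=-W$. Our first assumption describes the deformation to be reproduced.

**B1** $\Phi:\overline\Omega\to\mathbb R^3$ is a smooth embedding with $\det D\Phi>\eta$ on $\overline\Omega$.

Set $g=(\Phi-\mathrm{id})|_\Gamma$. For smooth $\mu>0$ on $\overline\Omega$, let $\tau_\mu=\mathrm{id}+w$, where $w$ solves (1.1) with $w=g$ on $\Gamma$.

On $\Gamma$, the gradient of any map with boundary values $\Phi$ has the form $D\Phi+a\otimes\nu$. Exactly one such matrix, denoted by $F_0$, is traction free: $(\mathbb C_0E(F_0))\nu=0$. Define
$$N=\operatorname{cof}(D\Phi)\nu,\qquad \ell=Q_\nu^{-1}N,\qquad J_0=\det F_0=N\cdot F_0\nu .$$
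These quantities depend only on $g$, and $N\neq0$ is normal to $\Phi(\Gamma)$. The boundary gradient with $(\mathbb C_0E(F))\nu=h$ is $F=F_0+Q_\nu^{-1}h\otimes\nu$, and
$$\det F=J_0+\ell\cdot h.\tag{2.2}$$
Thus, where $J_0\le\eta$, the traction must lie in a prescribed half-space. The second assumption says that this is compatible with equilibrium.

**B2** If $r\in\mathcal R$, $\theta\ge0$ and $r-\theta g=\kappa\ell$ on $\Gamma$, where the function $\kappa\ge0$ vanishes on $\{J_0>\eta\}$, then $\kappa\equiv0$.

**Theorem 2.1.** *Let B1 hold. There is a smooth $\mu>0$ on $\overline\Omega$ with $\det D\tau_\mu>\eta$ on $\overline\Omega$ if and only if B2 holds. For any such $\mu$, the map $\tau_\mu$ is a diffeomorphism of $\overline\Omega$ onto $\Phi(\overline\Omega)$. If B2 holds and $g\notin\mathcal R|_\Gamma$, then $\mu$ can also be chosen so that $\|\tau_\mu-\Phi\|_{L^\infty(\Omega)}$ is arbitrarily small.*

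The diffeomorphism property is the classical degree argument: a $C^1$ map with positive Jacobian that agrees on $\Gamma$ with an embedding is injective and has the same image [11, Thm. 5.5-2]. If $g=r|_\Gamma$ with $r\in\mathcal R$, then $w=r$ for every $\mu$ and $\det D\tau_\mu\ge1$. The other assertions are proved in Lemma 2.2 and Section 4.

### 2.1. On the role of assumption B2

We call a field $T$ on $\Gamma$ *balanced* if $\int_\Gamma T\cdot r\,ds=0$ for all $r\in\mathcal R$.

**Lemma 2.2.** *If $\det D\tau_\mu>\eta$ on $\Gamma$ for some $\mu$, then B2 holds.*

*Proof.* The traction $T=\mu(\mathbb C_0e(w))\nu$ is balanced, and $\int_\Gamma T\cdot g\,ds=\int_\Omega\mu\,\mathbb C_0e(w):e(w)\,dx\ge0$. For $r,\theta,\kappa$ as in B2, we obtain $\int_\Gamma\kappa\,\ell\cdot T\,ds\le0$. By (2.2), $\ell\cdot T>0$ on $\{J_0\le\eta\}$. Hence $\kappa\equiv0$. ∎

**Lemma 2.3.** *Let B2 hold and $g\notin\mathcal R|_\Gamma$. Then there is a smooth, balanced, nowhere vanishing field $T$ with $\int_\Gamma T\cdot g\,ds>0$ and $\ell\cdot T>0$ on $\{J_0\le\eta\}$.*

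*Proof.* Let $\mathcal P$ be the convex cone of smooth fields with $\ell\cdot T>0$ on the compact set $\{J_0\le\eta\}$. It contains $\ell$ and is open in the uniform norm. Integration against a basis of $\mathcal R$ and against $g$ defines a surjective linear map to $\mathbb R^7$. The image of $\mathcal P$ is therefore an open convex cone.

Suppose that it misses the ray $\{0\}\times(0,\infty)$. Separation gives $v=r-\theta g\not\equiv0$ with $\theta\ge0$ and $\int_\Gamma T\cdot v\,ds\ge0$ for all $T\in\mathcal P$. The cone $\mathcal P$ is preserved by adding fields orthogonal to $\ell$, nonnegative functions times $\ell$, and fields supported in $\{J_0>\eta\}$. Hence $v=\kappa\ell$ with $\kappa\ge0$ and $\kappa=0$ on $\{J_0>\eta\}$, contrary to B2. So $\mathcal P$ contains a balanced $T$ with $\int_\Gamma T\cdot g\,ds>0$.

Any value at a given point is taken by some balanced field, since the six moments can be corrected elsewhere. Thus finitely many balanced fields span $\mathbb R^3$ at every point. As $\dim\Gamma=2$, Sard's theorem shows that adding almost any small combination of them removes all zeros of $T$. ∎

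### 2.2. On the validity of assumption B2

In this subsection $\eta=0$ and B1 holds.

**Corollary 2.4.** *Let $\gamma=0$, and suppose that no component of $\Gamma$ is a torus. Then there is a smooth $\mu>0$ such that $\tau_\mu$ is a diffeomorphism onto $\Phi(\overline\Omega)$.*

*Proof.* We verify B2. Let $\Gamma_1$ be a component of $\Gamma$. The Gauss maps $\nu$ and $N/|N|$ both have degree $\chi(\Gamma_1)/2\ne0$. If they differed everywhere, $N/|N|$ would be homotopic to $-\nu$, which has the opposite degree. So $N=|N|\nu$ at some point of $\Gamma_1$. Since $\gamma=0$, we have $\nu\cdot F_0\nu=1$, and therefore $J_0=|N|>0$ at that point.

Let $v=r-\theta g=\kappa\ell$ be as in B2, and let $O$ be the interior of $\{v=0\}$ in $\Gamma_1$. It contains the nonempty set $\Gamma_1\cap\{J_0>0\}$. If $\theta=0$, this forces $r=0$. If $\theta>0$, then $g=r/\theta$ on $O$, so $J_0\ge1$ on $\overline O$. Hence $\overline O\subset O$ and $O=\Gamma_1$. In both cases $\kappa=0$ on every component. ∎

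**Corollary 2.5.** *Let $\gamma>-1/3$ be arbitrary and let $\Gamma_{\rm d}$ be a component of $\Gamma$. There are a smooth $\mu>0$ and a smooth solution $w$ of (1.1) such that $\mathrm{id}+w$ is a diffeomorphism of $\overline\Omega$ onto $\Phi(\overline\Omega)$ and agrees with $\Phi$ on $\Gamma\setminus\Gamma_{\rm d}$.*

*Proof.* Let $\hat\nu$ be a unit normal field of $\Sigma=\Phi(\Gamma_{\rm d})$. For $(x,y)\in\Gamma_{\rm d}\times\Sigma$, consider the linear equation
$$Q_{\nu(x)}\big(r(x)-\theta(y-x)\big)\times\hat\nu(y)=0\tag{2.3}$$
for $(r,\theta)\in\mathcal R\times\mathbb R$. Suppose that it holds for all pairs. If $\theta\ne0$, put $z=x+r(x)/\theta$. Then $(y-z)\cdot Q_{\nu(x)}(y-z)$ is constant on $\Sigma$, so $\Sigma$ is an ellipsoid with center $z$. This is impossible because $x\mapsto z$ is injective. Hence $\theta=0$, and then $r=0$.

Thus finitely many pairs $(x_i,y_i)$ already force $(r,\theta)=0$. After a small perturbation, the $x_i$ are distinct and so are the $y_i$. Choose an orientation-preserving diffeomorphism $\Psi$ of $\overline\Omega$, equal to the identity outside a collar of $\Gamma_{\rm d}$, with $\Phi(\Psi(x_i))=y_i$. For $\Phi\circ\Psi$, the identity in B2 implies (2.3) at these pairs. So B2 holds, and Theorem 2.1 applies to $\Phi\circ\Psi$. ∎

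## 3. Fine Mixtures and Cones of Stresses

A *material* is a smooth field $\mathbb C$ of positive definite tensors on $\overline\Omega$. Its *state* is $\tau=\mathrm{id}+w$, where
$$\operatorname{div}(\mathbb Ce(w))=0\ \text{ in }\Omega,\qquad w=g\ \text{ on }\Gamma.$$
We write $F=D\tau$ and $e=E(F)=e(w)$. A material is *admissible* if $F$ maps $\overline\Omega$ into the open set
$$\mathcal U=\{F:\det F>\eta,\ E(F)\ne0\}.$$
Two facts will be used repeatedly. First, a change of the material that preserves the stress $\mathbb Ce$ preserves the state. Second, by Korn's inequality and the Schauder estimates [1], convergence of materials to a material in $C^{0,1/2}(\overline\Omega)$ implies convergence of their states in $C^1(\overline\Omega)$.

### 3.1. Uniform control of the gradient

We need the following form of the classical two-scale expansion [5, 19].

**Lemma 3.1.** *Let $\mathbb C(x,y)$ be smooth, positive definite and periodic in $y\in\mathbb R^3$. Assume that it is independent of $y$ for $x$ outside a compact set $K\subset\Omega$. Let $w_\varepsilon$ be the displacement for the material $\mathbb C(x,x/\varepsilon)$, let $w_0$ be the displacement for the homogenized material, and let $w_1(x,y)$ solve the cell problem for the strain $e(w_0)(x)$. Then, uniformly on $\overline\Omega$,*
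$$w_\varepsilon-w_0\to0,\qquad Dw_\varepsilon-Dw_0-D_yw_1(x,x/\varepsilon)\to0 .$$

*Proof.* Use the ansatz $\sum_{k=0}^M\varepsilon^kw_k(x,x/\varepsilon)$. As usual, the oscillating part of $w_k$ is determined by a cell problem, and its mean by the homogenized system with a smooth right-hand side. We give the means the boundary value $g$ for $k=0$ and zero for $k\ge1$. By induction, all oscillating parts vanish for $x\notin K$. The ansatz therefore satisfies the boundary condition exactly. Its residual is $O(\varepsilon^{M-2})$ in $H^1(\Omega)$.

Korn's inequality and the difference quotient proof of regularity give
$$\|v\|_{H^3}\le C\varepsilon^{-M_0}\|\operatorname{div}(\mathbb C(x,x/\varepsilon)e(v))\|_{H^1}\qquad\text{for }v\in H^3\cap H_0^1,$$
with a fixed $M_0$, since the constants depend polynomially on the derivatives of the coefficients. Take $M>M_0+2$ and use $H^3(\Omega)\hookrightarrow C^1(\overline\Omega)$. ∎

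Fix a unit vector $n$ and a constant positive semidefinite tensor $\mathbb B$. Let $a^*(\xi)$ be the minimizer of least norm of $a\mapsto\mathbb B(\xi+a\odot n):(\xi+a\odot n)$. It is linear in $\xi$. Put
$$\xi^*=\xi+a^*(\xi)\odot n,\qquad \mathbb B_n\xi=\mathbb B\xi^* .$$
Then $(\mathbb B\xi^*)n=0$, and $\mathbb B_n$ is the tensor whose quadratic form is the minimal value. The next lemma concentrates a term $\mathbb B_n$ in thin layers. It also allows an arbitrary bounded change of the material inside these layers.

**Lemma 3.2 (Thin layers).** *Let $\mathbb C'$ be a material. Let $\mathbb L(x,s)$ be smooth and positive definite, and let $\rho(x,s)\ge0$ be smooth. Assume that $\mathbb L-\mathbb C'$ and $\rho$ have compact support in $\Omega\times(0,1)$. Let $\tau,F,e$ belong to the material*
$$\mathbb C=\mathbb C'+\Big(\int_0^1\rho(x,s)\,ds\Big)\mathbb B_n .$$
*For $m\ge0$, define $a(x,s,m)$ by*
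$$\big((\mathbb L+m\mathbb B)(e+a\odot n)\big)n=(\mathbb C'e)n.\tag{3.1}$$
*For every $\delta>0$ there are $\varphi\in(0,1)$ and $\varepsilon>0$ with the following property. Put $s(x)=\{n\cdot x/\varepsilon\}/\varphi$, where braces denote the fractional part, and $m(x)=\rho(x,s(x))/\varphi$. Then the state $\tilde\tau$ of the material $\mathbb L(x,s(x))+m(x)\mathbb B$ satisfies*
$$|\tilde\tau-\tau|<\delta,\qquad |D\tilde\tau-F-a(x,s(x),m(x))\otimes n|<\delta\qquad\text{on }\overline\Omega .$$

*Proof.* For $y\in[0,1)$, put $s=y/\varphi$ and $m=\rho(x,s)/\varphi$. The periodic extension of $\mathbb L+m\mathbb B$ in $y$ is smooth. For a strain $\xi$, its cell problem in direction $n$ asks for $a(y)$ of mean zero such that
$$h=\big((\mathbb L+m\mathbb B)(\xi+a\odot n)\big)n$$
is independent of $y$. Thus
$$a=a^*(\xi)+G\big(h-(\mathbb L\xi^*)n\big),\qquad G=(Q_{\mathbb L}+mQ_{\mathbb B})^{-1}.\tag{3.2}$$
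The matrix $G$ is bounded independently of $\varphi$. For $y\le\varphi$ we have $\partial_xG=O(1/\varphi)$, and for $y>\varphi$ we have $G=Q_{\mathbb C'}^{-1}$. Taking the mean in (3.2) gives
$$h=(\mathbb C'\xi)n+O(\varphi),\qquad \partial_xh=O(1).$$
In particular, $a=O(\varphi)$ for $y>\varphi$.

Since $Q_{\mathbb B}v=0$ implies $\mathbb B(v\odot n)=0$, there is a constant linear map $\Lambda$ with $\mathbb B(v\odot n)=\Lambda Q_{\mathbb B}v$. Using $mQ_{\mathbb B}G=I-Q_{\mathbb L}G$, we write the stress in the cell as
$$\mathbb L(\xi+a\odot n)+m\,\mathbb B_n\xi+\Lambda(I-Q_{\mathbb L}G)\big(h-(\mathbb L\xi^*)n\big).$$
The last term is bounded and vanishes for $y>\varphi$. Hence the mean stress is $\mathbb C\xi+O(\varphi)$, and its $x$-derivatives are bounded. The homogenized materials therefore converge to $\mathbb C$ in $C^{0,1/2}$ as $\varphi\to0$, and their states converge to $\tau$ in $C^1$. By (3.2), the corresponding cell solutions differ uniformly by $o(1)$ from the solution of (3.1). Fix a small $\varphi$ and apply Lemma 3.1. ∎

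### 3.2. Fibres and membranes

For a unit vector $t$, the *fibre* tensor is $\mathbb T_t\xi=\xi[t]\,t\otimes t$. A *membrane* tensor is $\xi\otimes\xi:\zeta\mapsto(\xi:\zeta)\xi$, where $\xi\in\mathbb S$ is singular.

Fix a finite set $\mathcal D_0$ of unit vectors on which no nonzero quartic form vanishes identically, and put $\mathbb T_*=\sum_{t\in\mathcal D_0}\mathbb T_t$. The tensors $\mathbb T_t$ with $t\in\mathcal D_0$ span the same space as all fibre tensors.

**Lemma 3.3.** *Let $e\in\mathbb S\setminus\{0\}$ and $H_e=\{\sigma\in\mathbb S:\sigma:e>0\}$.*

1. *The matrices $\mathbb T_te$, $t\in\mathcal D_0$, span $\mathbb S$.*
2. *The convex cone generated by the matrices $(\xi:e)\xi$ with $\det\xi=0$ has interior $H_e$.*
3. *Let $e$ be indefinite, and let $\mathcal D\subset S^2$ be dense in a neighborhood of $\{t\in S^2:e[t]=0\}$. Then the convex cone generated by $\mathbb T_te$, $t\in\mathcal D$, has interior $H_e$.*

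*Proof.* If $\zeta$ is orthogonal to the matrices in part 1, then the polynomial $\zeta[t]\,e[t]$ vanishes, so $\zeta=0$.

For parts 2 and 3, it suffices to show that any $\zeta$ with nonnegative pairing against all generators is a nonnegative multiple of $e$. In part 2, suppose that $e$ acts nontrivially on the linear space $\mathbb S_n$. Then $\zeta$ acts on it as a nonnegative multiple of $e$. Any two vectors lie in a common plane $n^\perp$, so $\zeta[t]/e[t]$ is a nonnegative constant on $\{e[t]\ne0\}$.

In part 3, we have $\zeta[t]\,e[t]\ge0$ near the null cone of $e$. The form $e$ changes sign at the regular points of this cone, so $\zeta$ vanishes on it. The null cone is either a nondegenerate real quadric cone or a pair of planes. Thus $\zeta$ is a multiple of $e$, and the factor is nonnegative. ∎

**Remark 3.4.** Such decompositions can be chosen smoothly. An interior point of a cone is a strictly positive combination of finitely many generators that span the space. If the point and the generators depend smoothly on a parameter, a right inverse gives smooth positive coefficients nearby. On a compact parameter set, a partition of unity then gives finitely many smooth nonnegative coefficients. Any open condition imposed on the chosen generators can be retained on the supports of their coefficients.

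## 4. Construction of the Stiffness

Throughout this section, B1 and B2 hold and $g\notin\mathcal R|_\Gamma$. A *weight* is a nonnegative function in $C_c^\infty(\Omega)$. We say that a material *can be replaced* by one of a given kind if materials of that kind exist whose states are arbitrarily close to its state in the uniform norm.

### 4.1. An anisotropic material

For a smooth field $M$ with values in $\mathbb S$, the field
$$(\operatorname{inc}M)_{ij}=\epsilon_{ikl}\epsilon_{jmn}\partial_k\partial_mM_{ln}$$
is symmetric and divergence free. If $[k]$ denotes the matrix of $v\mapsto k\times v$, the symbol of $\operatorname{inc}$ is $M\mapsto[k]M[k]^\top$. For $|k|=1$ and $S\in\mathbb S_k$, it maps $[k]^\top S[k]$ to $S$.

The first lemma redistributes the energy density while hardly changing the displacement.

**Lemma 4.1.** *Let $w$ be smooth with $e=e(w)\ne0$ on $\overline\Omega$. Let $\sigma$ be smooth, symmetric and divergence free, and let $v\in C_c^\infty(\Omega)^3$. For every $\delta>0$ there are smooth compactly supported fields $w'$ and $\sigma'$, with $\sigma'$ symmetric and divergence free, such that*
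$$\|w'\|_{C^1}<\delta,\qquad \big|(\sigma+\sigma'):e(w+w')-\sigma:e-\operatorname{div}v\big|<\delta\ \text{ on }\overline\Omega.$$

*Proof.* Let $x_0\in\Omega$, and let $k$ be a unit vector with $\Pi_ke(x_0)\Pi_k\ne0$. Choose a nonzero traceless $S^0\in\mathbb S_k$ with $S^0:e(x_0)=0$. It is invertible on $k^\perp$. The same holds for its orthogonal projection $S(x)$ onto $\{S\in\mathbb S_k:S:e(x)=0\}$, as long as $e(x)$ is close to $e(x_0)$.

Two independent choices of $k$ are available at every point. We may therefore split $v$ into finitely many fields, each supported near some $x_0$ and orthogonal to such a $k$. The conditions above persist under small changes of $e$, so these fields can be treated one after another. After cutting off $S$, we may assume that $v=\frac12Sa$, where $S$ and $a$ are smooth and supported near $x_0$, with $Sk=0$ and $S:e=0$.

Put $\vartheta=\omega\,k\cdot x$ with $\omega$ large. For a complex field $S'$ with values in $\mathbb S_k+i\mathbb S_k$, define $P_\omega S'$ by
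$$-\omega^{-2}\operatorname{inc}\big([k]^\top S'[k]\exp(i\vartheta)\big)=(P_\omega S')\exp(i\vartheta).$$
This is a polynomial in $\omega^{-1}$ with constant term $S'$. The field $Z=\Pi_ke\Pi_k/|\Pi_ke\Pi_k|^2$ satisfies $Z:e=1$. We can thus successively choose compactly supported functions $f_1,f_2$ such that
$$S_\omega=P_\omega(S+\omega^{-1}f_1Z+\omega^{-2}f_2Z)\quad\text{satisfies}\quad S_\omega:e=O(\omega^{-3}).$$
Set
$$w'=\omega^{-2}a\cos\vartheta,\qquad \sigma_1=\omega^2\operatorname{Re}\big(S_\omega\exp(i\vartheta)\big).$$
Then $Dw'$ and $\sigma_1:e$ are $O(\omega^{-1})$. Moreover,
$$\sigma_1:e(w')=\operatorname{div}(\sigma_1w')=\tfrac12\operatorname{div}\operatorname{Re}\big(S_\omega a\,(1+\exp(2i\vartheta))\big)=\operatorname{div}v+\operatorname{Re}\big(f\exp(2i\vartheta)\big)+O(\omega^{-1}).$$
Here $f$ is smooth, supported near $x_0$ and independent of $\omega$. There is no term of order $\omega$ because $k\cdot Sa=0$. The divergence-free field $\sigma_2=-\operatorname{Re}(P_{2\omega}(fZ)\exp(2i\vartheta))$ is bounded, and $\sigma_2:e$ cancels the oscillating term up to $O(\omega^{-1})$. Take $\sigma'=\sigma_1+\sigma_2$. ∎

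**Lemma 4.2.** *There are admissible materials, with states arbitrarily close to $\Phi$ in the uniform norm, of the form*
$$\mathbb C=\mu\,\mathbb C_0+\sum_jf_j\mathbb T_{t_j}+\sum_ic_i\,\xi_i\otimes\xi_i.\tag{4.1}$$
*Here $\mu>0$ is smooth, the sums are finite, $f_j$ and $c_i$ are weights, and the $\xi_i$ are singular. Moreover, every $t\in\mathcal D_0$ occurs with a weight that is positive on $\bigcup_i\operatorname{supp}c_i$.*

*Proof.* Let $d:\overline\Omega\to[0,1)$ be smooth, positive in $\Omega$, and equal to the distance from $\Gamma$ near $\Gamma$.

*The displacement.* Take $T$ from Lemma 2.3. At each point of $\Gamma$, the numbers $\mu_0>0$ with $J_0+\ell\cdot T/\mu_0>\eta$ form a nonempty open interval. A partition of unity gives a smooth choice. By (2.2), there is a smooth field $a$ such that, on $\Gamma$, the matrix $F_1=D\Phi+a\otimes\nu$ satisfies
$$\det F_1>\eta,\qquad \mu_0(\mathbb C_0E(F_1))\nu=T.$$
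Choose $\phi\in C_c^\infty([0,\infty))$ with $\phi(0)=0$, $\phi'(0)=1$ and $-\delta\le\phi'\le1$. Put $\tau=\Phi-\varepsilon\phi(d/\varepsilon)a$. Near $\Gamma$ we have $D\tau=D\Phi+\phi'a\otimes\nu+O(\varepsilon)$. By (2.1), $\det D\tau>\eta$ if first $\delta$ and then $\varepsilon$ are small.

The strain $e$ of $w=\tau-\mathrm{id}$ is nonzero near $\Gamma$ because $T\neq0$. To remove its other zeros, add $\chi(x)Ax$ to $w$, where $\chi\in C_c^\infty(\Omega)$ equals one near these zeros. Almost every small $A\in\mathbb S$ works, since $e(\overline\Omega)$ is a null set in $\mathbb S$.

*The stress.* Since $T$ is balanced, the Neumann problem for $\mathbb C_0$ gives a smooth, symmetric, divergence-free $\sigma$ with $\sigma\nu=T$. On $\Gamma$, the matrix $S=\mu_0\mathbb C_0e-\sigma$ belongs to $\mathbb S_\nu$. Add $\operatorname{inc}(\frac12d^2M)$ to $\sigma$, where $M$ extends $[\nu]^\top S[\nu]$. Then $\sigma=\mu_0\mathbb C_0e$ on $\Gamma$.

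Now $\sigma:e$ is positive near $\Gamma$, and $\int_\Omega\sigma:e\,dx=\int_\Gamma T\cdot g\,ds>0$. Choose a smooth positive function that equals $\sigma:e$ near $\Gamma$ and has the same integral. Since $\Omega$ is connected, it has the form $\sigma:e+\operatorname{div}v$ with $v\in C_c^\infty(\Omega)^3$. By Lemma 4.1, we may assume that $\sigma:e>0$ and $D\tau\in\mathcal U$ on $\overline\Omega$.

*The material.* Put $\mu=(1-d)(\sigma:e)/(\mathbb C_0e:e)$. The field $\sigma-\mu\mathbb C_0e$ vanishes on $\Gamma$. It therefore equals $d\,\sigma''$ with $\sigma''$ smooth, and $\sigma'':e=\sigma:e>0$. For a small constant $\beta>0$, Lemma 3.3(2) and Remark 3.4 give
$$\sigma''=\beta\,\mathbb T_*e+\sum_ic_i(\xi_i:e)\xi_i$$
with smooth $c_i\ge0$ on $\overline\Omega$. Thus $\tau$ is the state of $\mu\mathbb C_0+\beta d\,\mathbb T_*+d\sum_ic_i\xi_i\otimes\xi_i$.

Finally, replace the first factor $d$ by $d\,\chi(d/\varepsilon)$ and the second by $d\,\chi(d/(3\varepsilon))$. Here $\chi\ge0$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. These changes tend to zero in $C^{0,1/2}$, so the resulting material has all the stated properties for small $\varepsilon$. ∎

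### 4.2. Replacing membranes by fibres

By Lemma 3.3(3), fibres can carry the stress of a membrane wherever the strain is indefinite. We create such strains in thin layers and move the membrane into them.

**Lemma 4.3.** *An admissible material as in Lemma 4.2 can be replaced by an admissible material of the form*
$$\mathbb C=\mu\,\mathbb C_0+\sum_jf_j\mathbb T_{t_j}\tag{4.2}$$
*with finitely many weights $f_j$.*

*Proof.* We remove one term $c\,\xi\otimes\xi$, where $\xi\in\mathbb S_n$. The other membranes and the positivity condition for $\mathcal D_0$ will be preserved, so the claim follows by induction.

*Step 1.* Multiply $c$ by a cutoff that vanishes where $|\xi:e|\le\delta$ and equals one where $|\xi:e|\ge2\delta$. This changes the stress by $O(\delta)$, and only on $\operatorname{supp}c$. By Lemma 3.3(1), the change is cancelled by smooth $O(\delta)$ changes of the weights of the directions in $\mathcal D_0$. These weights stay positive on the membrane supports for small $\delta$. We may thus assume that $\xi:e\ne0$ on $\operatorname{supp}c$. Put $\mathbb C'=\mathbb C-c\,\xi\otimes\xi$.

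*Step 2.* Fix $x_0\in\operatorname{supp}c$, and evaluate $F$, $e$ and $Q=Q_{\mathbb C'}$ at $x_0$. There is $t_0\perp n$ with $e[t_0]\ne0$. Let $\varsigma$ be the sign of this number. Choose $a_1\ne0$ orthogonal to $Qn$ and to $\operatorname{cof}(F)n$. It is not parallel to $n$, so $a_1\odot n$ is indefinite. For large $R$ and small $\delta>0$, put
$$a_0=Ra_1-\varsigma\delta n,\qquad e_z=e+z\,a_0\odot n\quad(0\le z\le1).$$
Then $F+z\,a_0\otimes n\in\mathcal U$ for all these $z$, the matrix $e_1$ is indefinite, and $\varsigma\,n\cdot(-Qa_0)>0$.

For each $z$, the vector $-Qa_0$ is an interior point of the cone generated by
$$(\mathbb T_te_z)n=e_z[t]\,(t\cdot n)\,t,\qquad t\in S^2 .$$
To see this, note that $e_z[t_0]=e[t_0]$. So either $\varsigma e_z$ is nonzero and positive semidefinite, or $e_z$ is indefinite. In the first case, the generators give a dense set of directions in the half-space $\{v:\varsigma\,n\cdot v>0\}$. In the second case, the cone contains $\sigma n$ for all $\sigma\in H_{e_z}$, by Lemma 3.3(3). This is all of $\mathbb R^3$, since adding multiples of $\varsigma\,t_0\otimes t_0$ does not change $\sigma n$.

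By Remark 3.4, there is a combination $\mathbb T(z)$ of finitely many fibre tensors, with smooth nonnegative coefficients vanishing at $z=0$, such that $(\mathbb T(z)e_z)n=-zQa_0$. At $x_0$, the solution of
$$\big((\mathbb C'+\mathbb T(z))(e+a\odot n)\big)n=(\mathbb C'e)n$$
is therefore $a=za_0$. By continuity, for $x$ in a neighborhood $V$ of $x_0$, the solution satisfies $F+a\otimes n\in\mathcal U$ for all $z\in[0,1]$, and the strain at $z=1$ is indefinite.

*Step 3.* Cover $\operatorname{supp}c$ by finitely many such sets $V_l$, with families $\mathbb T^l(z)$. Write $c=\sum_lc^l$ with weights $c^l$ supported in $V_l$. Choose

- $\chi_l\in C_c^\infty(V_l;[0,1])$ equal to one on $\operatorname{supp}c^l$,
- $\theta_l\in C_c^\infty((0,1);[0,1])$ with pairwise disjoint supports,
- smooth $\psi_l\ge0$ of integral one, supported in $\{\theta_l=1\}$.

Apply Lemma 3.2 with
$$\mathbb B=\xi\otimes\xi,\qquad \mathbb L=\mathbb C'+\sum_l\mathbb T^l(\chi_l(x)\theta_l(s)),\qquad \rho=\sum_lc^l(x)\psi_l(s).$$
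Since $\xi n=0$, we have $\mathbb B_n=\mathbb B$, and $m$ drops out of (3.1). By Step 2 and compactness, the new material is admissible. On the support of its membrane weight $m$, the new strain $\tilde e$ is indefinite and $\xi:\tilde e\ne0$. There $(\xi:\tilde e)\xi\in H_{\tilde e}$. By Lemma 3.3(3) and Remark 3.4, the term $m\,\xi\otimes\xi$ can be exchanged for fibres with the same stress. ∎

### 4.3. Steering the gradient by isotropic layers

Consider the affine vector fields
$$X_n(F)=Q_n^{-1}\big((\mathbb C_0E(F))n\big)\otimes n$$
on $\mathbb R^{3\times3}$. Since $X_n(F+a\otimes n)=X_n(F)+a\otimes n$, the flow of $X_n$ for time $z\in\mathbb R$ is
$$F\mapsto F+(\exp z-1)X_n(F).\tag{4.3}$$
By (3.1), this is the gradient inside a thin isotropic layer with normal $n$ whose stiffness is $\exp(-z)$ times the surrounding one.

We say that $F$ can be *steered along $t$* to $F'$ if the two matrices are joined in $\mathcal U$ by finitely many integral arcs of fields $\pm X_n$ with $n\perp t$. Steering preserves $Ft$, and hence $E(F)[t]$. We call $t$ *regular* for $F$ if $\Pi_t(\mathbb C_0E(F))\Pi_t\ne0$. For $F\in\mathcal U$, the regular directions are open and dense.

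**Lemma 4.4.** *Let $F\in\mathcal U$ and let $t$ be regular for $F$.*

1. *$F$ can be steered along $t$ to a matrix with indefinite strain.*
2. *Suppose also that $t$ is not an eigenvector of $E(F)$ and that $|E(F)[t]|<\delta_0$, where $(1-\delta_0)^3>\eta$. Then $F$ can be steered along $t$ to a matrix $F'$ with $|E(F')|<\delta_0$.*

*Proof.* Choose coordinates with $t=(1,0,0)$, and put $\alpha=\gamma/(1+\gamma)\in(-\frac12,1)$. On the six-dimensional affine space $\{F':F't=Ft\}$, write $e=E(F')$ and use the coordinates
$$b=e_{12}+ie_{13},\qquad q=q_1+iq_2=\tfrac12(e_{22}-e_{33})+ie_{23},$$
$$p=\tfrac12(e_{22}+e_{33})+\tfrac{\alpha}{1+\alpha}e_{11},\qquad u=\tfrac12(F'_{32}-F'_{23}).$$
Then $t$ is regular exactly when $(p,q)\ne0$, and it is an eigenvector exactly when $b=0$.

Let $n=(0,\cos\vartheta,\sin\vartheta)$ and $\zeta=\exp(2i\vartheta)$. We have $X_n=a\otimes n$, where
$$a\cdot t=2\,t\cdot en,\qquad a\cdot(t\times n)=2\operatorname{Im}(q\bar\zeta),\qquad a\cdot n=(1+\alpha)p+(1-\alpha)\operatorname{Re}(q\bar\zeta).$$
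In our coordinates, $X_n$ therefore reads
$$\dot p=\tfrac{1+\alpha}2p+\tfrac{1-\alpha}2\operatorname{Re}(q\bar\zeta),\qquad \dot q=\tfrac{3-\alpha}4q+\tfrac{1+\alpha}2\zeta p-\tfrac{1+\alpha}4\zeta^2\bar q,$$
$$\dot u=\operatorname{Im}(q\bar\zeta),\qquad \dot b=\tfrac12(b+\zeta\bar b).$$

The Lie algebra $\mathfrak g$ generated by these fields contains their Fourier coefficients in $\vartheta$. The coefficients of $\cos4\vartheta$, $\cos2\vartheta$ and $\sin2\vartheta$ give
$$H=q_1\partial_{q_1}-q_2\partial_{q_2},\qquad Y_1=\tfrac{1-\alpha}2q_1\partial_p+U_1+B_1,\qquad Y_2=\tfrac{1-\alpha}2q_2\partial_p+U_2+B_2 .$$
Here $B_1$ and $B_2$ are the fields $\dot b=\bar b/2$ and $\dot b=i\bar b/2$, and
$$U_1=\tfrac{1+\alpha}2p\,\partial_{q_1}+q_2\partial_u,\qquad U_2=\tfrac{1+\alpha}2p\,\partial_{q_2}-q_1\partial_u .$$
The three summands of $Y_1$ are eigenvectors of $[H,\cdot\,]$ with eigenvalues $1,-1,0$. Those of $Y_2$ have eigenvalues $-1,1,0$. So each summand belongs to $\mathfrak g$. Next,
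$$[U_1,U_2]=-(1+\alpha)\,p\,\partial_u,\qquad [q_j\partial_p,\,p\,\partial_u]=q_j\partial_u .$$
Hence $\mathfrak g$ contains $p\,\partial_u$, $q_j\partial_u$, $q_j\partial_p$ and $p\,\partial_{q_j}$. The last two families generate $\mathfrak{sl}_3(\mathbb R)$ acting on $(p,q_1,q_2)$.

Thus $\mathfrak g$ spans the tangent space wherever $(p,q)\ne0$ and $b\ne0$. On the invariant subspace $\{b=0\}$, it spans the tangent space of that subspace wherever $(p,q)\ne0$. We now use the Chow–Rashevskii theorem [2, Ch. 5]: if the Lie algebra of a family of vector fields spans every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward integral arcs in that manifold.

The set $\mathcal A=\{F':F't=Ft,\ \det F'>\eta\}$ is connected. Indeed, after a rotation of the target it is the product of $\mathbb R^2$ and $\{A\in\mathbb R^{2\times2}:\det A>\eta/|Ft|\}$. Removing affine subspaces of codimension at least two preserves connectedness. Steering therefore joins

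- any two points of $\mathcal A$ with $(p,q)\ne0$ and $b\ne0$,
- any two points with $(p,q)\ne0$ in the same component of $\mathcal A\cap\{b=0\}$.

For part 1, take $n\perp t$ and $a=\pm t\times n$ with $a\cdot\operatorname{cof}(F)n\ge0$. The ray $F+R\,a\otimes n$, $R\ge0$, stays in $\mathcal A$ and preserves $b$. For large $R$, its strain is indefinite and $q\ne0$.

For part 2, put $v=\Pi_tFt$. The matrix $I+E(F)[t]\,t\otimes t+v\otimes t-t\otimes v$ has strain of norm less than $\delta_0$, and it lies in $\mathcal A$ by (2.1). A small perturbation within $\mathcal A$ makes $(p,q)$ and $b$ nonzero. ∎

The next lemma carries out a steering in the material. We call a direction *rational* if it is parallel to an integer vector.

**Lemma 4.5.** *Let (4.2) be admissible with rational $t_j$, and let $\mathcal N_j\subset\mathcal U$ be open. Suppose that, for every $x\in\operatorname{supp}f_j$, the matrix $F(x)$ can be steered along $t_j$ into $\mathcal N_j$. After splitting its fibre terms, the material can be replaced by an admissible one of the form (4.2), with the same directions, such that the supports of the weights are pairwise disjoint and $F\in\mathcal N_j$ on $\operatorname{supp}f_j$.*

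*Proof.* A sequence of normals and times that steers one matrix into $\mathcal N_j$ also steers nearby matrices into $\mathcal N_j$. After splitting the weights by a partition of unity, we may assume that one sequence works on all of $\operatorname{supp}f_j$.

*Separation.* Generic translates of the closed lines with directions $t_j$ in $\mathbb R^3/\mathbb Z^3$ are disjoint. Hence there are smooth periodic functions $\psi_j\ge0$ of mean one, with disjoint supports and $t_j\cdot\nabla\psi_j=0$. Consider
$$\mathbb C(x,y)=\mu(x)\mathbb C_0+\sum_jf_j(x)\psi_j(y)\mathbb T_{t_j}.$$
For every constant $\xi$ we have $\operatorname{div}_y(\mathbb C(x,y)\xi)=0$. So the cell solution is constant, and the homogenized material is (4.2). By Lemma 3.1, replacing $f_j$ by $f_j(x)\psi_j(x/\varepsilon)$ changes the state arbitrarily little in $C^1$. The supports are now disjoint, and the same steering sequences apply.

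*One arc.* Let $(n,z)$ be the first normal and time in the sequence for $f_j$. Choose $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one on $\operatorname{supp}f_j$. Take its support so close to $\operatorname{supp}f_j$ that it avoids the other fibres and the sequence still works on it. Choose $\theta\in C_c^\infty((0,1);[0,1])$ and a smooth $\psi\ge0$ of integral one supported in $\{\theta=1\}$. Apply Lemma 3.2 with
$$\mathbb C'=\mathbb C-f_j\mathbb T_{t_j},\qquad \mathbb L=\exp(-z\chi(x)\theta(s))\,\mathbb C',\qquad \mathbb B=\mathbb T_{t_j},\qquad \rho=f_j(x)\psi(s).$$
Since $n\perp t_j$, we have $\mathbb B_n=\mathbb B$, and $m$ drops out of (3.1). Also $\mathbb C'=\mu\mathbb C_0$ on $\operatorname{supp}\chi$. The new material thus has the form (4.2), and its gradient is arbitrarily close to
$$F+(\exp(z\chi\theta)-1)X_n(F).$$
By (4.3), this matrix lies on the first arc over $\operatorname{supp}\chi$, and at its endpoint on the support of the new $j$th weight. Outside $\operatorname{supp}\chi$ it equals $F$. So the new material is admissible, and the rest of the sequence works for the $j$th fibre. The other sequences remain valid, and no support has grown. Repeating this for the finitely many arcs proves the claim. ∎

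### 4.4. Proof of Theorem 2.1

By Lemmas 4.2 and 4.3, there is an admissible material (4.2) whose state is arbitrarily close to $\Phi$. We remove its fibres in three steps.

We first fix a constant. For an orthonormal frame $(t,n,n')$, let $\mathbb P=(\mathbb C_0)_{n'}$. The matrices $a\odot n+a'\odot n'$ form the space $\{\xi:\xi[t]=0\}$. Minimizing twice therefore gives
$$\mathbb P_n=c_\gamma\mathbb T_t,\qquad c_\gamma>0 .$$
Consider (3.1) with $\mathbb L=\mathbb C'=\mu\mathbb C_0$, either for $\mathbb B=\mathbb P$ with normal $n$, or for $\mathbb B=\mathbb C_0$ with normal $n'$. By (3.2), its solution is $a=(I-GQ_{\mathbb C'})a^*(e)$. The resulting strain has norm at most $K|e|$, where $K\ge1$ depends only on $\gamma$, and not on $\mu$ or $m$. Choose $\delta_0>0$ with
$$(1-4K^2\delta_0)^3>\eta .$$

*Step 1: indefinite strain on the fibres.* Replace each $\mathbb T_{t_j}$ by $\mathbb T_{t_j}+\delta\,\mathbb T_*$. For small $\delta>0$, the material stays admissible. This tensor lies in the relative interior of the cone generated by all fibre tensors. It therefore belongs to the cone generated by the directions in any dense subset of $S^2$.

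Using a partition of unity, we rewrite the material so that $t_j$ is rational, regular for $F$, and satisfies $e[t_j]\ne0$ on $\operatorname{supp}f_j$. By Lemmas 4.4(1) and 4.5, we may then assume that $e$ is indefinite and $e[t_j]\ne0$ on $\operatorname{supp}f_j$.

*Step 2: small strain on the fibres.* On $\operatorname{supp}f_j$ we now have $\mathbb T_{t_j}e\in H_e$. At each point, apply Lemma 3.3(3) to the set of rational regular directions $t$ that are not eigenvectors of $e$ and satisfy $|e[t]|<\delta_0$. By Remark 3.4, we can exchange the fibres for fibres with these properties, without changing the stress.

By Lemmas 4.4(2) and 4.5, we may now assume that the supports of the weights are disjoint and that $|e|<\delta_0$ on them.

*Step 3: isotropic fibres.* Fix $j$ and an orthonormal frame $(t_j,n,n')$. Put $\mathbb C'=\mathbb C-f_j\mathbb T_{t_j}$, which equals $\mu\mathbb C_0$ on $\operatorname{supp}f_j$. Let $\psi\in C_c^\infty(0,1)$ be nonnegative with integral one.

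Apply Lemma 3.2 with normal $n$, $\mathbb L=\mathbb C'$, $\mathbb B=\mathbb P$ and $\rho=f_j\psi/c_\gamma$. This gives a material $\mathbb C'+m\mathbb P$ whose strain is smaller than $2K\delta_0$ on $\operatorname{supp}m\subset\operatorname{supp}f_j$. Apply the lemma again with normal $n'$, $\mathbb L=\mathbb C'$, $\mathbb B=\mathbb C_0$ and $\rho=m\psi$. We obtain $\mathbb C'+m'\mathbb C_0$, with strain smaller than $4K^2\delta_0$ on $\operatorname{supp}m'$.

In both applications, (2.1) gives $\det F>\eta$ on the support of the new weight. Elsewhere $a=0$ in (3.1), so the gradient changes arbitrarily little. Thus $\det F>\eta$ on $\overline\Omega$, and $|e|<\delta_0$ still holds on the other fibres.

After treating every $j$, the material is $\mu\mathbb C_0$ with a new smooth $\mu>0$. We have made finitely many replacements, each with arbitrarily small uniform error. Hence $\tau_\mu$ can be taken as close to $\Phi$ as desired. Together with Lemma 2.2, this proves Theorem 2.1. ∎

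**Remark 4.6.** By the Schauder estimates, the inequality $\det D\tau_\mu>\eta$ persists under small changes of $\mu$ in $C^{0,1/2}$ and of $g$ in $C^{1,1/2}$. In particular, $\mu$ can be chosen to be a polynomial, and one stiffness serves a neighborhood of the given boundary data.

## 5. Example: Obstacle in a Flow Tunnel

Let $U$ be a smooth bounded hold-all domain, and let $\Omega_{\rm d}\Subset U$ be an obstacle with smooth connected boundary $\Gamma_{\rm d}$. Put $\Omega=U\setminus\overline{\Omega_{\rm d}}$, and consider embeddings with $\Phi=\mathrm{id}$ on $\partial U$. Since $J_0=1$ on $\partial U$, only $r=0$ can occur in B2. As $\ell\cdot N>0$, assumption B2 holds for all $\gamma$ and $\eta$ as soon as $g\cdot N>0$ at a single point.

### 5.1. Attainable shapes

Insert a stiffness into the vector-valued extension equation of [15]. The displacement $w=w(\mu,b)$ then vanishes on $\partial U$ and satisfies
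$$\int_\Omega\mu\,(Dw+Dw^\top):D\psi\,dx=\int_{\Gamma_{\rm d}}b\cdot\psi\,ds$$
for all test fields $\psi$ vanishing on $\partial U$. Let $\mathcal O$ be the set of images $\Phi(\Omega)$ under smooth orientation-preserving embeddings that fix $\partial U$. By Corollary 2.5, each of these shapes is attained by a diffeomorphism $\mathrm{id}+w(\mu,b)$, with $b$ the traction of the solution constructed there. Hence, for every shape functional $j$,
$$\inf_{\Omega'\in\mathcal O}j(\Omega')=\inf_{\mu,b}\,j\big((\mathrm{id}+w(\mu,b))(\Omega)\big).$$
The second infimum is taken over smooth $\mu>0$ and smooth vector fields $b$ that give an orientation-preserving embedding. We do not claim this for the smaller classes of tractions generated by the scalar controls in [15].

### 5.2. Three prescribed motions

In these examples $\eta=0$.

*Inflating a ball.* Let $\Omega_{\rm d}$ be the unit ball, let $U$ be a sufficiently large concentric ball, and let $\Phi(x)=sx$ on $\Gamma_{\rm d}$ with $s>1$. There $-g$ is a positive multiple of $\ell$, and
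$$J_0=s^2\Big(1-\frac{2\gamma}{1+\gamma}(s-1)\Big).$$
For $\gamma>0$, a suitable stiffness therefore exists exactly when $s<(1+3\gamma)/(2\gamma)$. For Poisson ratio $0.3$, the threshold is $13/6$. For $\gamma\le0$, there is no threshold.

*Turning a torus.* Let $\gamma=0$, let $\Omega_{\rm d}$ be a solid torus of revolution, and rotate each meridian circle by $\pi$. This motion extends to a diffeomorphism by twisting in a collar. On $\Gamma_{\rm d}$, the vectors $N$, $\ell$ and $-g$ are all positive multiples of $-\nu$, and $J_0=-|N|$. Thus B2 fails, and no stiffness gives a positive Jacobian on $\overline\Omega$. The topological assumption in Corollary 2.4 cannot be dropped.

*Moving a ball around a bend.* Let $U$ be a U-shaped topological ball, and translate a small spherical obstacle from one arm to the other by a vector $v$. By Corollary 2.4, one elastic solve with $\gamma=0$ realizes this motion for a suitable $\mu$.

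The componentwise equation $\operatorname{div}(\mu\nabla w_i)=0$ cannot do so for any $\mu$. Its solution is everywhere parallel to $v$. Together with the translation of the obstacle, a valid extension would give a continuous map of $\overline U$ into itself that fixes $\partial U$ and moves points parallel to $v$. Such a map preserves each component of the intersection of $\overline U$ with a line parallel to $v$, so it cannot carry the obstacle to the other arm.

## 6. Conclusion and Outlook

For smooth three-dimensional deformations, we have characterized the boundary data that one isotropic linear elasticity solve can extend without folding. Once the scalar stiffness may depend on the deformation, the only obstruction is the failure of B2. If one boundary component may be reparametrized, the image of every smooth orientation-preserving embedding is attained.

The result concerns existence. It gives no bound on the contrast or the length scales of $\mu$, and no control of mesh quality beyond the determinant bound. It also does not show that a particular tuning rule finds a suitable stiffness. Quantitative bounds and convergent tuning algorithms are natural next problems. The planar case is not covered, because the proof needs disjoint fibres and a circle of layer normals around each fibre.
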